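# LOWER BOUNDS FOR COMPACT VARIABLE METRIC METHODS WITH A SEPARATION ORACLE

Claude

*Autonomous unpublished manuscript*

The paper deals with deterministic affine invariant methods which keep one variable metric matrix of order $n$ and $m$ vectors, and which receive one arbitrarily selected violated inequality per iteration. If $n\ge 8(m+1)$, every such method needs at least a constant multiple of $\min\{\varepsilon^{-2},\ n^2(1+\ln(1/\varepsilon)/\ln n)/(m+1)\}$ iterations on some linear system with margin $\varepsilon$. For fixed $m$, the relaxation method is therefore optimal in this class up to a constant when $\varepsilon\ge 1/n$, and the ellipsoid method is optimal up to a factor $O(\ln n)$ when $\varepsilon\le 1/n$. Bounds are also given for the reduction of volume and for the computation of Lagrange multipliers.

## 1. INTRODUCTION

This paper examines how fast a linear minimax problem can be solved by a variable metric method which keeps one matrix and a few vectors. Let

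$$F(x)=\max_{i\in K}\frac{f_i(x)}{\|g_i\|},\qquad F^*=\min_{\|x\|\le 1}F(x),\tag{1.1}$$

where $K$ is a finite set and $f_i$, $i\in K$, are affine functions on $R_n$ with gradients $g_i\ne0$. We suppose that $F^*\le-\varepsilon$ for a known $0<\varepsilon<1$, and we seek a point with $F(x)<0$. The problem is given by a separation oracle. At a trial point $x$ with $F(x)\ge0$, the oracle returns the value and the gradient of one function with $f_i(x)\ge0$. Each such answer is counted as an iteration, and a method has to work for every selection of these functions.

Lukšan [10] proposed a compact variable metric algorithm for minimax approximation. Its direction vector and its updates are computed from scalar products in the current metric, and no quadratic programming subproblem is needed. Similar economy is pursued by Shor's space dilation methods [17], by the BFGS method applied to nonsmooth functions [9], and by the variable metric bundle method [11], which aggregates three subgradients. In practice such methods are often much faster than the ellipsoid method, which needs $O(n^2\ln(2/\varepsilon))$ iterations. Many modifications of the ellipsoid method itself have also been tried [3]. However, the methods known to need only about $n\ln(1/\varepsilon)$ iterations, up to logarithmic terms, keep a list of cuts whose length is at least of order $n$; see [14], [18], [8] and the recent preprint [1]. The question is whether a sufficiently good update of the matrix can replace this list.

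We show that, for the oracle described above, no deterministic affine invariant update can do so. Section 2 defines compact methods with memory $m$. Their steplengths, updates and aggregation rules are arbitrary, and neither the amount of computation nor the number of stored scalars is limited. Let $T(n,m,\varepsilon)$ be the worst-case number of iterations of the best such method. The main result is

$$T(n,m,\varepsilon)\ \ge\ \frac1{3000}\min\left\{\frac1{\varepsilon^2},\ \frac{n^2}{m+1}\left(1+\frac{\ln(1/\varepsilon)}{\ln n}\right)\right\},\qquad n\ge8(m+1).\tag{1.2}$$

For fixed $m$, this determines $T$ up to a constant factor when $\varepsilon\ge1/n$, and up to a factor $O(\ln n)$ otherwise. It also shows that $O(n\ln(2/\varepsilon))$ iterations can be guaranteed only if at least a constant multiple of $n/\ln n$ vectors is stored.

Two further theorems remain strong for large $m$. If $m=o(n)$, no compact method which encloses the solutions in its ellipsoid reduces the volume asymptotically faster than the ellipsoid method, not even by a constant factor in the exponent. If $m\le n-2$, exactly $\lceil\varepsilon^{-2}\rceil$ iterations are needed to obtain either a solution or Lagrange multipliers proving $F^*\ge-\varepsilon$.

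The idea of answering with orthogonal gradients comes from Nemirovsky and Yudin [14]. Their bounds hold for all methods, so they cannot exceed $O(n\ln(2/\varepsilon))$. Stronger bounds are known for arbitrary algorithms with substantially fewer than $n^2$ bits of memory [12], [2], but these do not apply once a full matrix can be stored. The new element here is a construction which uses the same space for about $n/(m+1)$ successive systems of orthogonal gradients. It loses only $m+1$ dimensions each time, whatever the method does with its metric.

The assumptions should be kept in mind. We prove nothing about randomized methods, about methods which use the Euclidean norm in addition to their own metric, or about an oracle which must return a function attaining the maximum in (1.1). In particular, the results concern the updates used in [10], but not the complete algorithm of [10], which evaluates all functions at each point.

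## 2. COMPACT METHODS AND THEIR FRAMES

We denote by $e$ a vector of ones, by $e_j$ the coordinate vectors, and by $\|\cdot\|_F$ the Frobenius norm.

**Definition 2.1.** A *compact method with memory* $m\ge0$ has a state $(x_k,H_k,P_k)$, where $x_k\in R_n$ is the trial point, $H_k$ is symmetric positive definite and $P_k$ is an $n\times m$ matrix. It starts from $(0,I,0)$. Having received a value $\varphi_k\ge0$ and a gradient $g_k$ at $x_k$, it forms

$$D_k=[P_k,\ H_kg_k],\qquad \Gamma_k=D_k^TH_k^{-1}D_k,$$

and sets

$$x_{k+1}=x_k+D_kc_k,\qquad H_{k+1}=\gamma_k(H_k+D_kC_kD_k^T),\qquad P_{k+1}=D_kE_k.\tag{2.1}$$

The vector $c_k$, the number $\gamma_k>0$, the symmetric matrix $C_k$ and the matrix $E_k$ are arbitrary functions of the *record* $(\varphi_1,\Gamma_1,\dots,\varphi_k,\Gamma_k)$, subject to $H_{k+1}$ being positive definite. These functions may depend on $n$, $m$ and $\varepsilon$.

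A stored point is represented by its difference from $x_k$. A stored gradient or aggregate $w$ is represented by $H_kw$. This is possible because $H_{k+1}w=\gamma_k(H_kw+D_kC_kD_k^Tw)$ and $D_k^Tw$ is a column of $\Gamma_k$. Every trial of a line search counts as an iteration.

Thus a fixed small $m$ suffices for the ellipsoid method with central or deep cuts, for space dilation along a gradient or a difference of gradients, and for all updates of Broyden's class. The last group includes the product-form updates (3.11) of [10] with their safeguards (3.12) and (3.13). Any quadratic programming subproblem formed from the stored gradients in the metric $H_k$ may be solved as well. The next lemma shows that the form (2.1) is forced by invariance.

**Lemma 2.1.** Let a deterministic method keep $(x,H,P)$ and any additional data which are unaffected by a change of variables. Let its iteration commute with every nonsingular transformation

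$$x\mapsto Ax+a,\qquad H\mapsto AHA^T,\qquad P\mapsto AP,\qquad g\mapsto A^{-T}g.$$

Then its iteration has the form (2.1).

*Proof.* After a transformation we have $x=0$ and $H=I$. Every orthogonal map which is the identity on the range of $D$ preserves the input of the iteration, and so it preserves the output. Hence $x^+$ and the columns of $P^+$ lie in the range of $D$. For the same reason, $H^+$ maps this range into itself and is a multiple of the identity on its orthogonal complement. This gives (2.1).

Two inputs with equal $\varphi$, $\Gamma$ and additional data differ by a transformation, so the same coefficients serve for both. By induction, the additional data are functions of the record. □

Let $Z$ be any matrix with $n$ rows, let $\Gamma=Z^TH^{-1}Z$, and let $\bar H=\gamma(H+ZCZ^T)$ be positive definite. Then

$$\det\bar H=\gamma^n\det(I+C\Gamma)\det H,\qquad Z^T\bar H^{-1}Z=\gamma^{-1}\Gamma(I+C\Gamma)^{-1}.\tag{2.2}$$

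The second formula follows from $\bar HH^{-1}Z=\gamma Z(I+C\Gamma)$. In particular, $\det H_k$ and $P_k^TH_k^{-1}P_k$ are determined by the record of the preceding iterations.

**Definition 2.2.** A *frame of order* $q$ for the state $(x,H,P)$ is an $n\times q$ matrix $B=[b_1,\dots,b_q]$ such that

$$B^THB=I,\qquad B^TP=0.$$

The *cycle generated by* $B$ consists of $q$ iterations, beginning in this state, in which the oracle successively returns the functions

$$f_j(y)=b_j^T(y-x),\qquad j=1,\dots,q.\tag{2.3}$$

The state after the cycle is denoted by $(x^+,H^+,P^+)$.

Every state has frames of all orders $q\le n-m$.

**Lemma 2.2.** Each function (2.3) vanishes at the trial point at which it is returned, so it is an admissible answer. Moreover, with $Z=[P,HB]$,

$$x^+=x+Zc,\qquad H^+=\gamma(H+ZCZ^T),\qquad P^+=ZE.\tag{2.4}$$

The coefficients $c,\gamma,C,E$ and the record of the cycle depend only on $q$ and on the preceding record.

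*Proof.* The matrix $Z^TH^{-1}Z=\operatorname{diag}(P^TH^{-1}P,I)$ is determined by the preceding record. Let $Z_j$ consist of the first $m+j$ columns of $Z$. Suppose that the assertion holds after $j<q$ iterations, with $Z_j$ in place of $Z$. This is true for $j=0$.

We have $b_{j+1}^TZ_j=0$. Therefore $f_{j+1}$ vanishes at the current point, and the current matrix maps $b_{j+1}$ to $\gamma Hb_{j+1}$. Consequently the next matrix $D$ is $Z_{j+1}\operatorname{diag}(E,\gamma)$. By (2.2), the next matrix $\Gamma$ depends only on $Z^TH^{-1}Z$ and on the current coefficients. Substitution into (2.1) proves the assertion for $j+1$. □

Thus the method cannot distinguish a frame $B$ from a rotated frame $BQ$. We next obtain a frame for the following cycle in a way which is also independent of the rotation.

**Lemma 2.3.** Let a state and its record be given, and let $q\ge m+2$. There exist a vector $d\in R_q$ and a $q\times(q-m-1)$ matrix $L$ with $L^Te=0$ which have the following property. For every frame $B$ of order $q$, the cycle generated by $B$ satisfies $B^T(x^+-x)=d$, and $BL$ is a frame for the state after this cycle.

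*Proof.* Since $B^TZ=[0,I]$, formula (2.4) shows that

$$d=B^T(x^+-x),\qquad \hat H=B^TH^+B,\qquad \hat P=B^TP^+$$

do not depend on $B$. The matrix $\hat H$ is positive definite. The subspace $\{l: e^Tl=0,\ \hat P^Tl=0\}$ has dimension at least $q-m-1$. We choose the columns of $L$ in this subspace so that $L^T\hat HL=I$. □

For a point $y$, which is to become a solution of the problem, we put

$$z=B^T(x-y),\qquad \varrho=\|z\|/\|B\|_F.\tag{2.5}$$

The functions (2.3) are negative at $y$ exactly when all components of $z$ are positive. The following lemma achieves this with a very small loss in $\varrho$. No bound on $d$ or $L$ is needed.

**Lemma 2.4.** Let $B$ be a frame of order $q\ge m+2$, let $\varrho>0$, and let $\delta>0$ satisfy $q\delta^2\le1/2$. Then there exists an orthogonal matrix $Q$ with the following properties.

(a) Every function $f$ of the cycle generated by $BQ$, with gradient $g$, satisfies

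$$f(y)\le-\tfrac14\,\delta\sqrt q\;\varrho\,\|g\|.\tag{2.6}$$

(b) The number (2.5) for the new frame $B^+=BQL$ satisfies

$$(\varrho^+)^2\ge\left(1-\frac2q-2q\delta^2\right)\varrho^2.\tag{2.7}$$

*Proof.* We first rotate $B$ so that $z=\|z\|e_1$. Every symmetric matrix is orthogonally similar to a matrix with constant diagonal [7]. Hence, by a further rotation of the last $q-1$ columns, we can make their Euclidean norms equal. Denoting the resulting columns by $b_1,\dots,b_q$, we have

$$\|b_j\|\le\|B\|_F/\sqrt{q-1},\qquad j\ge2.$$

Put $a=\sqrt{1-(q-1)\delta^2}>1/2$ and

$$U=\begin{bmatrix}a&\delta e^T\\-\delta e&I-\dfrac{1-a}{q-1}\,ee^T\end{bmatrix},\qquad \bar B=[b_1,\dots,b_q]\,U.$$

The matrix $U$ is a plane rotation, and

$$\bar B^T(x-y)=\|z\|\,t,\qquad t=(a,\delta,\dots,\delta)^T.$$

The first column of $\bar B$ has norm at most $\|B\|_F$, and its function has the value $-a\varrho\|B\|_F$ at $y$. So it satisfies (2.6). For $j\ge2$, the $j$-th column is

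$$\delta b_1+b_j-\frac{1-a}{q-1}\sum_{i\ge2}b_i.$$

Its norm is at most $(\delta+2/\sqrt{q-1})\|B\|_F\le4\|B\|_F/\sqrt q$, and its function has the value $-\delta\varrho\|B\|_F$ at $y$. So (2.6) holds again. Therefore (a) is valid for the frame $\bar B\Pi$, where $\Pi$ is an arbitrary permutation matrix.

We show that some permutation satisfies (b). By Lemma 2.3,

$$B^+=\bar B\Pi L,\qquad z^+=(B^+)^T(x^+-y)=L^Td+\|z\|\,L^T\Pi^Tt,$$

where $d$ and $L$ do not depend on $\Pi$. Let $\mathsf E$ denote the mean over all permutations. Since $t=(a-\delta)e_1+\delta e$ and $L^Te=0$, we have $L^T\Pi^Tt=(a-\delta)L^Te_j$, where $j$ is uniformly distributed. This vector has mean zero, so that

$$\mathsf E\|z^+\|^2=\|L^Td\|^2+(a-\delta)^2\|z\|^2\,\frac{\|L\|_F^2}{q}.\tag{2.8}$$

The matrix $\mathsf E(\Pi LL^T\Pi^T)$ commutes with all permutation matrices, annihilates $e$, and has trace $\|L\|_F^2$. Hence it equals $\|L\|_F^2(I-ee^T/q)/(q-1)$, and

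$$\mathsf E\|B^+\|_F^2\le\|B\|_F^2\,\frac{\|L\|_F^2}{q-1}.\tag{2.9}$$

Put $\kappa=(a-\delta)^2(1-1/q)$. By (2.8) and (2.9), the mean of $\|z^+\|^2-\kappa\varrho^2\|B^+\|_F^2$ is nonnegative. Thus $(\varrho^+)^2\ge\kappa\varrho^2$ for some permutation. Finally,

$$\kappa\ge1-q\delta^2-2\delta-1/q\ge1-2q\delta^2-2/q,$$

because $2\delta\le q\delta^2+1/q$. □

## 3. DESCRIPTION OF THE DIFFICULT PROBLEM

Let a compact method with memory $m$ be given. Let $s\ge1$ and $\ell$ be integers, where

$$1\le\ell\le\frac{n}{8(m+1)},\tag{3.1}$$

and put $\theta=1/(36\sqrt{n\ell})$. The following algorithm constructs the answers of the oracle in $s$ stages, each consisting of $\ell$ cycles. Between the stages it maintains a ball, with centre $y$ and radius $r$, on which all functions returned so far are nonpositive.

**Algorithm 3.1.**

*Step 1:* Put the method into its initial state. Set $y:=0$ and $r:=1$.

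*Step 2:* (Beginning of a stage.) Choose a frame $B$ of order $n-m$ for the current state $(x,H,P)$. Choose a unit vector $v$ maximizing $\|B^Tv\|$. Replace $y$ by one of the points $y\pm rv/2$ which gives the greater value of $\|B^T(x-y)\|$.

*Step 3:* (Cycle.) Let $q$ be the order of $B$ and set $\delta:=(5q\ell)^{-1/2}$. Determine $L$ and $Q$ by Lemmas 2.3 and 2.4. Perform the cycle generated by $BQ$ and set $B:=BQL$.

*Step 4:* If fewer than $\ell$ cycles have been performed in this stage, go to Step 3.

*Step 5:* Set $r:=\theta r$. If fewer than $s$ stages have been performed, go to Step 2. Otherwise terminate.

**Lemma 3.1.** Each stage of Algorithm 3.1 is well defined and contains at least $7n\ell/8$ iterations. The ball obtained at its end is contained in the preceding ball, and all functions returned during the stage are nonpositive on it.

*Proof.* By (3.1), the orders of the frames used in the stage satisfy

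$$q\ge n-m-(\ell-1)(m+1)>7n/8\ge m+2.$$

This gives the number of iterations. After Step 2 we have

$$\|z\|\ge\frac r2\|B^Tv\|\ge\frac{r}{2\sqrt n}\|B\|_F,$$

so that $\varrho\ge r/(2\sqrt n)$.

In Step 3 we have $q\delta^2=1/(5\ell)$. The sum of the numbers $2/q+2q\delta^2$ over the stage is at most $2/7+2/5<3/4$. By (2.7) and induction, Lemma 2.4 is applicable in every cycle, and $\varrho\ge r/(4\sqrt n)$ holds throughout the stage. Now (2.6) gives

$$f(y)\le-\frac{r}{16\sqrt{5n\ell}}\,\|g\|\le-\theta r\|g\|$$

for every function of the stage. Hence these functions are nonpositive on the new ball. This ball lies in the preceding one since $r/2+\theta r\le r$. □

**Theorem 3.1.** Let (3.1) hold and let $0<\varepsilon<1$. Then

$$T(n,m,\varepsilon)\ge\frac78\,n\ell\left\lfloor\frac{\ln(1/\varepsilon)}{\ln(36\sqrt{n\ell})}\right\rfloor.\tag{3.2}$$

*Proof.* Let $s$ be the integer part in (3.2). We may suppose that $s\ge1$. Apply Algorithm 3.1 to an arbitrary compact method with memory $m$, and let the problem (1.1) consist of all the functions returned.

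By Lemma 3.1, these functions are nonpositive on a ball of radius $\theta^s\ge\varepsilon$ contained in the unit ball. Hence $F^*\le-\varepsilon$. By Lemma 2.2, the $k$-th function vanishes at $x_k$, so that $F(x_k)\ge0$. Since the method is deterministic, the constructed sequence is an admissible run on this problem. It has at least $7n\ell s/8$ iterations. □

The difficult problem is an ordinary finite system of linear inequalities. Its $k$-th function is returned in the $k$-th iteration. The theorem therefore remains valid if the oracle is restricted to the usual cyclic rule, which resumes the inspection of the functions after the one returned last.

**Theorem 3.2.** The bound (1.2) holds for all $n\ge8(m+1)$ and $0<\varepsilon<1$.

*Proof.* Put $\lambda=\ln(1/\varepsilon)/\ln n$ and $\ell_0=\lfloor n/(8(m+1))\rfloor$, so that $\ell_0\ge n/(16(m+1))$. We distinguish three cases.

(a) Let $\varepsilon\le1/(36\sqrt{n\ell_0})$. We use (3.2) with $\ell=\ell_0$. Since $36\sqrt{n\ell_0}\le n^3$, the integer part is at least $\max(1,\lambda/6)\ge(1+\lambda)/7$. Hence

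$$T(n,m,\varepsilon)\ge\frac{n^2(1+\lambda)}{128(m+1)}.$$

(b) Let $1/(36\sqrt{n\ell_0})<\varepsilon\le1/(36\sqrt n)$. Then $\ell=\lfloor1/(1296\,n\varepsilon^2)\rfloor$ satisfies (3.1), and the integer part in (3.2) is at least one. Since $n\ell\ge\varepsilon^{-2}/2592$, we get $T(n,m,\varepsilon)\ge\varepsilon^{-2}/3000$.

(c) Let $\varepsilon>1/(36\sqrt n)$. Here the classical construction [14] suffices. Put $q=\min(n,\lfloor\varepsilon^{-2}\rfloor)$. The matrix $[e_1,\dots,e_q]$ is a frame for the initial state, and its cycle gives a problem with $F^*=-1/\sqrt q\le-\varepsilon$. Hence $T(n,m,\varepsilon)\ge q\ge\varepsilon^{-2}/1296$. □

## 4. ELLIPSOIDS AND MULTIPLIERS

The bound (1.2) weakens as $m$ grows. This section shows that the two usual ways of verifying progress, by an enclosing ellipsoid and by Lagrange multipliers, remain slow even for $m=n/2$. The condition $F^*\le-\varepsilon$ is not imposed here.

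**Definition 4.1.** A compact method is *localizing* if, in every run and for every $k$, each point $y$ with $\|y\|\le1$ at which the first $k$ returned functions are nonpositive satisfies

$$(y-\xi_{k+1})^TH_{k+1}^{-1}(y-\xi_{k+1})\le1.\tag{4.1}$$

Here $\xi_{k+1}=x_{k+1}+P_{k+1}w_k$, where $w_k$ is a function of the record.

The volume of the ellipsoid (4.1), relative to the unit ball, is $(\det H_{k+1})^{1/2}$.

**Theorem 4.1.** Let $N=n-m\ge5$ and let $k$ be a multiple of $N$. Every localizing compact method with memory $m$ has a run of $k$ iterations in which

$$\det H_{k+1}\ge\exp\left(-\frac{k}{N-2\sqrt N}\right).\tag{4.2}$$

*Proof.* Put $\pi=(\sqrt N-1)^{-2}<1$. Let $t\in R_N$ be a random vector which equals $e/\sqrt N$ with probability $\pi$, and equals each $e_j$ with probability $(1-\pi)/N$. It is a nonnegative unit vector. We have

$$\mathsf Ett^T=\frac{(1-\pi)I+\pi ee^T}{N},\qquad \mathsf Et=\frac{1-\pi+\pi\sqrt N}{N}\,e=\sqrt{\frac\pi N}\;e,$$

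so that $\operatorname{cov}t=(1-\pi)I/N$.

We choose $y$ uniformly from the points $\pm e_1,\dots,\pm e_n$ and construct a random run consisting of cycles of order $N$. By Lemma 2.2 and (2.2), neither the record nor $\det H$ is random. Between the cycles we maintain a square matrix $W=[W',B]$ such that $W^THW=I$, $B$ is a frame of order $N$, and $W^TP$ is not random. Initially $W=I$. We write

$$p=W^T(x-y)=(p',z),\qquad z\in R_N.$$

In each cycle we draw an independent copy of $t$, choose an orthogonal matrix $Q$ with $Q^Tz=\|z\|t$, and use the frame $BQ$. All returned functions are then nonpositive at $y$.

Put $\hat W=[W',BQ]$. The matrix $\hat W^T[P,HBQ]$ is not random. By (2.4), the same is true of $d=\hat W^T(x^+-x)$, $\hat W^TH^+\hat W$ and $\hat W^TP^+$. Hence there is a nonrandom square matrix $M$ such that $M^T\hat W^TH^+\hat WM=I$ and such that its last $N$ columns are orthogonal to the columns of $\hat W^TP^+$. The matrix $W^+=\hat WM$ has the required properties, and

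$$p^+=M^T(\hat p+d),\qquad \hat p=(p',\|z\|t),\qquad (\det M)^2=\det H/\det H^+.\tag{4.3}$$

Since $t$ is independent of $p$,

$$\operatorname{cov}\hat p=\operatorname{cov}(p',\|z\|\,\mathsf Et)+\operatorname{diag}\left(0,\ \frac{1-\pi}{N}\,\mathsf E\|z\|^2\,I\right).$$

Suppose that $\operatorname{cov}p$ is positive definite, as it is initially. Taking the Schur complement, and then using the inequality between the arithmetic and geometric means and Fischer's inequality, we obtain

$$\begin{aligned}\det\operatorname{cov}\hat p&\ge(1-\pi)^N\left(\mathsf E\|z\|^2/N\right)^N\det\operatorname{cov}p'\\&\ge(1-\pi)^N\det\operatorname{cov}z\;\det\operatorname{cov}p'\ \ge\ (1-\pi)^N\det\operatorname{cov}p.\end{aligned}$$

By (4.3), each cycle multiplies $\det H\,\det\operatorname{cov}p$ by at least $(1-\pi)^N$. The initial value of this product is $n^{-n}$. After $k$ iterations we therefore have

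$$\det H_{k+1}\,\det\operatorname{cov}p\ge(1-\pi)^kn^{-n}.$$

On the other hand, $H^{-1}=WW^T$, so (4.1) means that $\|p+W^TPw_k\|\le1$. The vector $W^TPw_k$ is not random. Hence the trace of $\operatorname{cov}p$ is at most one, and $\det\operatorname{cov}p\le n^{-n}$. Thus $\det H_{k+1}\ge(1-\pi)^k$. This implies (4.2), because $-\ln(1-\pi)\le\pi/(1-\pi)=1/(N-2\sqrt N)$. □

**Definition 4.2.** A compact method is *certifying* with accuracy $\varepsilon$ if each of its runs either finds a point with $F(x)<0$ or stops, after some number $k$ of iterations, with a nonzero vector $u\ge0$ such that

$$\sum_{j=1}^ku_jf_j(y)\ge-\varepsilon\sum_{j=1}^ku_j\|g_j\|\qquad\text{for all }\|y\|\le1.\tag{4.4}$$

Here $f_j$ is the function returned in the $j$-th iteration. The decision to stop and the vector $u$ are functions of the record.

The inequality (4.4) proves that $F^*\ge-\varepsilon$.

**Theorem 4.2.** Let $0\le m\le n-2$. The least possible worst-case number of iterations of a certifying compact method with memory $m$ is $\lceil\varepsilon^{-2}\rceil$.

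*Proof.* Since $m+1<n$, we can choose in each iteration a vector $g_j$ such that

$$g_j^TH_jg_j=1,\qquad g_j^TP_j=0,\qquad g_j^Tx_j=0,$$

and return the function $f_j(y)=g_j^Ty$. These iterations are cycles of order one. By Lemma 2.2, all such runs have the same record, so they stop with the same $k$ and $u$.

We may therefore select the signs successively so that $g_j^T\sum_{i<j}u_ig_i\ge0$. Then $g=\sum_ju_jg_j$ satisfies

$$\|g\|^2\ge\sum_ju_j^2\|g_j\|^2\ge\frac1k\Big(\sum_ju_j\|g_j\|\Big)^2.$$

Substituting $y=-g/\|g\|$ into (4.4), we get $k\ge\varepsilon^{-2}$.

For the converse, consider the relaxation method

$$H_k=I,\qquad x_{k+1}=x_k-\varepsilon g_k/\|g_k\|,\tag{4.5}$$

which needs no stored vectors. For $\|y\|\le1$, the standard estimate gives

$$0\le\|x_{k+1}-y\|^2\le1+2\varepsilon\sum_{j=1}^k\frac{f_j(y)}{\|g_j\|}+k\varepsilon^2.\tag{4.6}$$

Hence (4.4) holds with $u_j=1/\|g_j\|$ as soon as $k\ge\varepsilon^{-2}$. □

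The linearly convergent certificates for ellipsoid methods in [13] and [16] do not contradict this theorem. They are computed from vectors saved during the whole run.

## 5. COMPARISON WITH KNOWN METHODS

We compare the bounds with three classical methods. If $F(y^*)\le-\varepsilon$ and $\|y^*\|\le1$, then $F\le0$ on the ball with centre $(1-\varepsilon/2)y^*$ and radius $\varepsilon/2$. This ball lies in the unit ball and has relative volume $(\varepsilon/2)^n$.

(a) The relaxation method (4.5) is compact with $m=0$. By (4.6), it needs at most $\varepsilon^{-2}$ iterations; compare [15].

(b) The ellipsoid method is compact with $m=0$, and it is localizing. It satisfies $\det H_{k+1}\le\exp(-k/n)$, see [5]. Hence it needs at most $2n^2\ln(2/\varepsilon)$ iterations.

(c) The method of centres of gravity [14] is compact with $m=n$. Indeed, it can keep $H=I$ and store a basis of the span of the gradients. The record then determines all their scalar products, and the centre of gravity lies in their span by symmetry. Each cut removes at least the fraction $\exp(-1)$ of the volume [6], so at most $2.2\,n\ln(2/\varepsilon)$ iterations are needed. If this number is exceeded, the returned functions form a problem with $F^*>-\varepsilon$, and duality gives multipliers satisfying (4.4).

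Table 1 collects the results. In its first two rows, $n\ge8(m+1)$ and $c=1/3000$. Both rows follow from (1.2); for the second we use $n^{2\lambda}\ge\lambda n^2$ for $\lambda\ge1$.

**Table 1.**

| Quantity | Every compact method with memory $m$ | Attained with $m=0$ |
|---|---|---|
| Iterations, $\varepsilon\ge1/n$ | at least $\dfrac{c}{(m+1)\varepsilon^{2}}$ | at most $\varepsilon^{-2}$ |
| Iterations, $\varepsilon\le1/n$ | at least $\dfrac{c\,n^2\ln(1/\varepsilon)}{(m+1)\ln n}$ | at most $2n^2\ln(2/\varepsilon)$ |
| Guaranteed mean decrease of $\ln\det H$ per iteration (localizing methods, $N=n-m\ge5$) | at most $\dfrac1{N-2\sqrt N}$ | at least $1/n$ |
| Iterations (certifying methods, $m\le n-2$) | at least $\lceil\varepsilon^{-2}\rceil$ | $\lceil\varepsilon^{-2}\rceil$ |

For fixed $m$, a variable metric improves the worst case of the relaxation method by at most a constant factor as long as $\varepsilon\ge1/n$. For smaller $\varepsilon$, it improves the worst case of the ellipsoid method by at most a factor $O(\ln n)$. Taking $\varepsilon=1/n$ in (1.2), we also see that the order of the bound in (c) can be reached only if $m+1$ is at least a constant multiple of $n/\ln n$.

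We have not decided whether the factor $\ln n$ in (1.2) can be removed, or whether its dependence on $m$ is exact. The case in which the oracle returns a maximal function also remains open. Theorem 3.2 shows what a positive result in that case would require. A proof of an $O(n\ln(2/\varepsilon))$ bound for a compact method with fixed memory must use more than the fact that each answer separates the trial point from the solutions, which is all that the usual analysis of cutting plane methods uses [4].
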